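# Minimax regression for directional data with unknown and vanishing concentration

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** When a response $Y$ is a direction, its conditional mean $r(x)=E(Y|X=x)$ factors as $r=\rho g$, where $g$ is the mean direction and $\rho=\|r\|$ measures concentration. Boente and Fraiman (n.d.) showed that $g$ is the best predictor of $Y$ with values in the sphere, and estimated it by normalizing a local average. Their rates of convergence require $r$ to be Lipschitz and hold at points where $\rho>0$. Their asymptotic covariance contains the factor $\rho^{-2}$. These results do not say how well $g$ can be recovered over a region where the concentration is irregular or comes close to zero, as it may for wind directions.

Local polynomial versions of the estimate were studied by Di Marzio, Panzera and Taylor (2014) and Meilán-Vila et al. (2021). Nguyen, Pham Ngoc and Rivoirard (2023) obtained nearly minimax adaptive rates on the circle. These results are also pointwise and rely on smoothness of the components of $r$. For responses in metric spaces, see Petersen and Müller (2019) and Schötz (2022, 2026). The local geodesic estimate of Schötz (2022) needs smoothness, of order at most two, only of the regression curve. It assumes a uniform variance inequality, whose counterpart here is $\inf\rho>0$.

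Two other lines of work are close to ours. For binary responses, a bound on the lower tail of $\rho(X)$ is the margin condition of Mammen and Tsybakov (1999); see also Massart and Nédélec (2006) and Audibert and Tsybakov (2007). For real responses, Gaïffas (2005) and Dorn (2025) gave pointwise or uniform rates when the design density or the propensity score degenerates. In those two problems the poorly informed region is one with few observations. Here it is fully sampled, but the observations in it are almost pure noise.

In this paper we determine the minimax risk, up to constants, for every bound on the lower tail of the concentration. We assume that $g$ is $\beta$-Hölder on the unit cube of $\mathbf R^d$, that the design density is bounded above and below, and that $\rho(X)$ is stochastically larger than a given variable $R\in[0,1/2]$. No regularity of $\rho$ is required. With $\theta=2\beta/(2\beta+d)$ and an explicit cutoff $\epsilon_n$, the minimax excess prediction error and the minimax integrated squared error are, respectively, of order
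$$n^{-\theta}E(R\vee\epsilon_n)^{-(2\theta-1)_+}\qquad\text{and}\qquad n^{-\theta}E(R\vee\epsilon_n)^{-2\theta}.$$
Thus the rate $n^{-\theta}$ of Stone (1982) survives if and only if the corresponding negative moment of $R$ is finite. For tails of order $t^\alpha$, the prediction rate changes at $\alpha=(2\beta-d)/(2\beta+d)$. Off this critical value, and for $\beta$ up to a chosen bound, one convex program adapts to both $\alpha$ and $\beta$. It loses a logarithmic factor only when $\alpha$ is positive and subcritical, and we prove that this loss is unavoidable. To our knowledge these rates are new even on the circle.

Section 2 describes the model and a convex relaxation of the prediction problem. Section 3 contains the estimates, the minimax theorem and the results on adaptation. Section 4 treats mixing observations and arbitrary designs.

**2. Mean direction, concentration and risk.** Let $X\in I=[0,1)^d$ have law $\mu$, and let $Y$ take values in the unit sphere $\mathcal S_{p-1}$ of $\mathbf R^p$, $p\ge2$. Write $r=\rho g$ with $\rho\geq0$ and $\|g\|=1$. The law of $(X,Y)$ does not determine $g$ on $\{\rho=0\}$, so we regard $g$ as part of the parameter. Put $d\nu=\rho\,d\mu$, let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$, and define
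$$\mathcal L_0(h)=\int\|h-g\|^2d\mu,\qquad \mathcal L_1(h)=\|h-g\|_\nu^2 .$$
If $\|h\|=1$, then $\mathcal L_1(h)=E\|Y-h(X)\|^2-E\|Y-g(X)\|^2$. This is the excess in the criterion by which Boente and Fraiman define $g$.

Fix $\beta,L>0$ and $M\ge1$, and let $k=\lceil\beta\rceil-1$. Let $F$ be the distribution function of a random variable $R\in[0,1/2]$. The model $\mathcal P(\beta,F)$ is defined by the following assumptions.

A1. $X$ has a density on $I$ with values in $[1/M,M]$.

A2. The partial derivatives of $g$ of orders $1,\dots,k$ are bounded in norm by $L$, and those of order $k$ are Hölder with exponent $\beta-k$ and constant $L$.

A3. $P(\rho(X)\le t)\le F(t)$ for all $t\ge0$.

When $R=0$, A3 is void. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ depend only on $d,p,\beta,L,M$. In particular they do not depend on $F$ or $n$.

We will optimize over the unit ball instead of the sphere, a relaxation used in signal processing (Condat (2022), Beinert and Bresch (2024)). For $\|h\|\le1$ put
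$$\mathcal E(h)=E\,Y'(g-h)(X)=\int(1-g'h)\,d\nu\ \ge\ \tfrac12\mathcal L_1(h).$$
Let $h^\circ=h/\|h\|$, with $h^\circ=e_1$ where $h=0$. As $h^\circ$ is a nearest point of the sphere to $h$, we have $\|h^\circ-g\|\le2\|h-g\|$, and so $\mathcal L_1(h^\circ)\le8\mathcal E(h)$. If $h$ and $h^*$ take values in the ball, then $\|h-h^*\|_\nu^2\le4\mathcal E(h)+4\mathcal E(h^*)$. Therefore
$$\mathcal E(h)\le\mathcal E(h^*)+\tfrac18\|h-h^*\|_\nu^2+W\quad\Longrightarrow\quad\mathcal L_1(h^\circ)\le24\,\mathcal E(h^*)+16\,W.\tag{2.1}$$

Shrinking a Taylor polynomial of $g$ into the ball would make $\mathcal E$ linear in the approximation error. One step of the orthonormalizing iteration of Björck and Bowie (1971) makes it quadratic.

LEMMA 2.1. Under A2, for each cube $Q\subset I$ of side $\ell$ there is a polynomial $h_Q$ of degree at most $3k$ such that, on $Q$,
$$\|h_Q\|\le1,\qquad \tfrac12\|h_Q-g\|^2\le 1-g'h_Q\le C\ell^{2\beta}.$$

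Proof. Let $P$ be the Taylor polynomial of degree $k$ at a point of $Q$, so that $\delta=\sup_Q\|P-g\|\le C\ell^\beta$. If $\delta>1$ take $h_Q=0$. Otherwise take $h_Q=P(3-\|P\|^2)/2$, which lies in the ball because $|a(3-a^2)|\le2$ for $0\le a\le2$. With $w=\|P\|^2-1$ we have $w\ge-1$, $|w|\le3\delta$ and
$$1-g'h_Q=\tfrac14w^2+\tfrac12\|P-g\|^2(1-w/2)\le3\delta^2 .\qquad∎$$

**3. Nonparametric estimation of the mean direction.**

Let $(X_i,Y_i)$, $1\le i\le n$, $n\ge4$, be independent copies of $(X,Y)$. Let $\mathcal D_j$ be the family of half-open dyadic subcubes $Q$ of $I$ of level $j$, that is, of side $\ell_Q=2^{-j}$. The cubes of $\mathcal D_{j+i}$ inside $Q\in\mathcal D_j$ are its descendants of generation $i$, and for $i=1$ its children. Lebesgue measure is written $|\cdot|$, and $\|h\|_Q=\sup_Q\|h\|$. Put
$$S_Q=\frac1n\sum_{X_i\in Q}Y_i,\qquad t_j=n^{-1/2}2^{j(\beta+d/2)},\qquad J=\min\{j:t_j\ge1\}.$$
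With $\theta=2\beta/(2\beta+d)$ we have
$$2^{jd}=(nt_j^2)^{1-\theta},\qquad2^{-2j\beta}=(nt_j^2)^{-\theta},\qquad t_J\asymp1.\tag{3.1}$$

Polynomials have degree at most $m=3k$ unless another degree is specified. Let $\Pi_Qh$ be the projection of $h$ on polynomials in $L^2(Q,dx)$, extended by zero. Let $D_Q=\sum_{B}\Pi_{B}-\Pi_Q$, the sum being over the children of $Q$, as in Alpert (1993). By scaling,
$$\|\Pi_Qh\|_Q+\|D_Qh\|_Q\le C|Q|^{-1}\int_Q\|h\|\,dx .\tag{3.2}$$
If $h$ is piecewise polynomial on a finite dyadic partition, then
$$h1_Q=\Pi_Qh+\sum_{B\subseteq Q}D_Bh.\tag{3.3}$$
For such a partition $\mathcal U$ put $h_{\mathcal U}=\sum_{Q\in\mathcal U}h_Q1_Q$. If $B$ lies in one cell, $D_Bh_{\mathcal U}=0$. Otherwise $B$ is a union of cells, and on $B$ the function $h_{\mathcal U}$ is within $C\ell_B^\beta$ of a Taylor polynomial of $g$, which $D_B$ annihilates. So, for a constant $L_1$,
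$$\|D_Bh_{\mathcal U}\|_B\le L_1\ell_B^\beta\quad\text{for all dyadic }B.\tag{3.4}$$

Fix a constant integer $q$ with two properties. First, every polynomial $P$ with values in a Euclidean space oscillates by at most $\|P\|_Q/2$ on each descendant of generation $q$ of $Q$. This holds for large $q$ by Markov's inequality for polynomials. Second, A2 forces $g(x)'g(y)\ge1/2$ for $x,y$ in the same cube of $\mathcal D_q$. For $B$ of level at least $q$ and $x\in B$ we then have
$$\nu(B)/2\le g(x)'ES_B\le\|ES_B\|\le\nu(B).\tag{3.5}$$

We consider three estimates, none of which depends on $F$.

(a) *A constrained estimate.* If $2\beta\ne d$, let $\mathcal U=\mathcal D_J$. If $2\beta=d$, obtain $\mathcal U$ from $I$ by successive splitting: a cube $Q$ of level $j$ is replaced by its children when $j<J$ and either $j<q$ or $\|S_Q\|>n^{-1/2}$. Let $\hat h$ maximize $\sum_iY_i'h(X_i)$ among the piecewise polynomials on $\mathcal U$ with $\|h\|\le1$ and $\|D_Bh\|_B\le L_1\ell_B^\beta$ for all $B$. Put $\hat g=\hat h^\circ$.

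(b) *A local estimate.* For $Q\in\mathcal D_j$, $1\le j\le J$, let $\mathcal C(Q)$ be its descendants of generation $q$. Accept $Q$ if
$$\|S_B\|\ge\tau_j=t_{j-1}2^{-(j+q)d}/(8M)\quad\text{for all }B\in\mathcal C(Q).$$
Given $x$, let $Q$ be the smallest accepted cube containing $x$; if there is none, put $\tilde g(x)=e_1$. Write $a\wedge b=ab'-ba'$ for vectors $a,b$, and use the Frobenius norm. Let $\tilde P$ minimize
$$\Gamma(P)=\max_{B\in\mathcal C(Q)}\Big\|\frac1n\sum_{X_i\in B}Y_i\wedge P(X_i)\Big\|\Big/\|S_B\|$$
among the polynomials of degree at most $k$ with $\|P(x)\|=1$ whose derivatives of orders $1,\dots,k$ at $x$ have norm at most $L$. Put $\tilde g(x)=\pm\tilde P(x)$, with the sign chosen so that $\tilde g(x)'S_B\ge0$ for the $B\in\mathcal C(Q)$ containing $x$.

(c) *A penalized estimate.* Fix $\bar\beta>0$ and use the degree $m=3(\lceil\bar\beta\rceil-1)$. Let $J^*$ be the largest integer with $2^{J^*d}\le n/\log n$. Put $\varphi(u)=u\sqrt{\log(e/u)}$ and, for functions $v\ge0$ on $I$,
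$$\Lambda(v)=\int_0^\infty\varphi(|\{v>y\}|)\,dy.$$
For a constant $\lambda$ define
$$\delta_jh=\sum_{B\in\mathcal D_j}\|D_Bh\|_B1_B,\qquad\lambda_j=\lambda2^{jd/2}n^{-1/2},\qquad\operatorname{pen}(h)=\sum_{j<J^*}\lambda_j\Lambda(\delta_jh).$$
Let $\check h$ maximize $n^{-1}\sum_iY_i'h(X_i)-\operatorname{pen}(h)$ among the piecewise polynomials on $\mathcal D_{J^*}$ with $\|h\|\le1$. Put $\check g=\check h^\circ$. This estimate uses neither $\beta$ nor $L$. At each level the penalty is a sorted $\ell_1$ norm, in the sense of Bogdan et al. (2015) and Bellec, Lecué and Tsybakov (2018).

Both (a) and (c) are finite-dimensional convex programs.

**Minimax rates.**

For $s=0,1$ put $\gamma_s=(2\theta-s)_+$ and
$$\epsilon_n=\inf\{t>0:F(t)(nt^2)^{1-\theta}\ge1\},\qquad\Psi_{n,s}=n^{-\theta}E(R\vee\epsilon_n)^{-\gamma_s}.$$
Note that $n^{-1/2}\le\epsilon_n\le1/2$. Let $\mathcal R_{n,s}=\inf\sup_{\mathcal P(\beta,F)}E\mathcal L_s$, the infimum being over all estimates.

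THEOREM 3.1. For every $\beta>0$, every $F$ as in Section 2 and every $n\ge4$, the minimax risks under A1 to A3 satisfy
$$\mathcal R_{n,s}\asymp\Psi_{n,s},\qquad s=0,1.$$
The upper bound is attained by $\hat g$ for $s=1$ and by $\tilde g$ for $s=0$. The lower bound already holds for a uniform design, von Mises–Fisher responses and one suitably chosen, known function $\rho$.

For $\alpha>0$ and a fixed $\rho_0\in(0,1/2]$ let $F_\alpha(t)=\min\{1,(t/\rho_0)^\alpha\}$, and let $F_0$ correspond to $R=0$. In statements about $F_\alpha$, constants may depend on $\alpha$ and $\rho_0$. Put
$$\chi=\frac d{2d+\alpha(2\beta+d)} .$$

COROLLARY 3.1. Under A1 to A3 the following hold.

(i) For fixed $F$, $\mathcal R_{n,s}=O(n^{-\theta})$ if and only if $\gamma_s=0$ or $ER^{-\gamma_s}<\infty$.

(ii) For $F=F_\alpha$,
$$\mathcal R_{n,s}\asymp\begin{cases}n^{-\theta}&\text{if }\alpha>\gamma_s\text{ or }\gamma_s=0,\\ n^{-\theta}\log n&\text{if }\alpha=\gamma_s>0,\\ n^{-1+(2-s)\chi}&\text{if }\alpha<\gamma_s.\end{cases}$$
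In particular, with no assumption on $\rho$ the prediction rate is $n^{-\min(\theta,1/2)}$.

Proof. Part (i) follows by monotone convergence, since $\epsilon_n$ decreases to the essential infimum of $R$. For (ii), $\epsilon_n\asymp n^{-\chi}$, and $E(R\vee\epsilon_n)^{-\gamma_s}$ has order $1$, $\log n$ and $\epsilon_n^{\alpha-\gamma_s}$ in the three cases. ∎

REMARK 3.1. For $2\beta>d$, the usual combination of a margin inequality with an entropy bound, as in Massart and Nédélec (2006), gives the prediction exponent $2\beta(1+\alpha)/(2\beta(2+\alpha)+\alpha d)$. This is smaller than $\theta$ for every finite $\alpha$. For $d=1$, $\beta=2$, $\alpha=1$ it is $8/13$, while the true exponent is $4/5$ for all $\alpha>3/5$. The proof below gains by applying A3 cube by cube, each cube at its own scale.

Two lemmas prepare the proof of Theorem 3.1. In the first, $n\geq4$ need not be an integer.

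LEMMA 3.1. Let $2\theta>s$, $K\ge1$ and $m_j=\lfloor2^{jd}F(t_j)\rfloor$. Then
$$c\,\Psi_{n,s}\le\frac1n\sum_{j\le J}m_jt_j^{s-2},\qquad\frac1n\sum_{j\ge0}\lfloor K2^{jd}F(t_j)\rfloor t_j^{s-2}\le C_K\Psi_{n,s}.$$

Proof. By (3.1), $m_j\ge1$ exactly when $t_j\ge\epsilon_n$, and then $m_j\asymp2^{jd}F(t_j)$. Since $(t_j)$ is geometric and $t_0\le\epsilon_n$,
$$\frac1n\sum_{j\ge0}m_jt_j^{s-2}\asymp n^{-\theta}\sum_{t_j\ge\epsilon_n}F(t_j)t_j^{-\gamma_s}=n^{-\theta}E\sum_{t_j\ge R\vee\epsilon_n}t_j^{-\gamma_s}\asymp\Psi_{n,s}.$$
From $j=J$ on, $F(t_j)=1$ and the terms decrease geometrically. This gives the first inequality. If $2^{id}\ge K$, then $\lfloor K2^{jd}F(t_j)\rfloor\le m_{j+i}$, which gives the second. ∎

LEMMA 3.2. Assume A1 and A3, and let $0<\eta<1$ and $\omega\ge1$. There is a nonrandom partition $\mathcal T=\bigcup_{j\le J}\mathcal T_j$ of $I$, with $\mathcal T_j\subset\mathcal D_j$, that has the following properties.

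(i) If $Q\in\mathcal T_j$ and $j\ge1$, the set $G_Q=Q\cap\{\rho>\omega t_{j-1}\}$ satisfies $|Q\setminus G_Q|\le\eta|Q|$.

(ii) If $\Omega_j$ is the union of the cubes of $\mathcal T$ of level at most $j$, and $K=2^dM/\eta$, then
$$\#\mathcal T_j\le2^{jd}|\Omega_j|\le\lfloor K2^{jd}F(\omega t_j)\rfloor .$$

Proof. Call $Q\in\mathcal D_j$ weak if $|Q\cap\{\rho\le\omega t_j\}|>2^{-d}\eta|Q|$. All cubes of $\mathcal D_J$ are weak, so the maximal weak cubes form a partition $\mathcal T$. The parent of a maximal weak cube is not weak, which gives (i). Also $2^{-d}\eta|\Omega_j|\le|\{\rho\le\omega t_j\}|\le MF(\omega t_j)$, and $2^{jd}|\Omega_j|$ is an integer. ∎

PROOF OF THEOREM 3.1. *Step 1: the lower bound.* Let $X$ be uniform, and let $Y$ given $X=x$ be von Mises–Fisher with mean $\rho(x)g(x)$, where $\rho\le1/2$. The mean length is a smooth increasing function of the parameter $\kappa$, with derivative $1/p$ at zero and limit one, so $\kappa\le C\rho$. The Kullback–Leibler divergence between the laws with directions $a,b$ and the same $\rho$ is therefore
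$$\kappa\rho(1-a'b)\le C\rho^2\|a-b\|^2 .\tag{3.6}$$

Suppose that $2\theta>s$. We have $2^dm_{j-1}\le m_j\le2^{jd}$ and $m_J=2^{Jd}$. Hence there are sets $\emptyset=H_{-1}\subset H_0\subset\dots\subset H_J=I$ such that $H_j$ is a union of $m_j$ cubes of $\mathcal D_j$. Divide $H_j\setminus H_{j-1}$ into cubes of $\mathcal D_j$, and put $\rho=\min(t_j,1/2)$ on them. A3 holds because $|H_j|\le F(t_j)$.

Let $\psi$ be smooth and supported in $[-1/4,1/4]^d$, with $0\le\psi\le1=\psi(0)$. Index the cubes just obtained by $Q$, with centres $x_Q$. For $\sigma_Q\in\{0,1\}$ put
$$g_\sigma=e_1\cos\phi_\sigma+e_2\sin\phi_\sigma,\qquad\phi_\sigma(x)=c_1\sum_Q\sigma_Q\ell_Q^\beta\,\psi\big((x-x_Q)/\ell_Q\big).\tag{3.7}$$
The summands have disjoint supports and uniformly bounded Hölder norms, so A2 holds when $c_1$ is small. By (3.6), changing one $\sigma_Q$ of level $j$ changes the law of the sample by a divergence at most $Cc_1^2nt_j^22^{-j(2\beta+d)}=Cc_1^2\le1$. The two functions satisfy $\int_Q\rho^s\|g_\sigma-g_{\sigma'}\|^2dx\ge c|Q|a_j$, where
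$$a_j=t_j^s2^{-2j\beta}=n^{-\theta}t_j^{s-2\theta}.$$
The $a_j$ decrease geometrically. Assouad's lemma (Tsybakov (2009), Section 2.7) and Lemma 3.1 give
$$\mathcal R_{n,s}\ge c\sum_{j\le J}|H_j\setminus H_{j-1}|a_j\ge c\sum_{j\le J}|H_j|a_j=\frac cn\sum_{j\le J}m_jt_j^{s-2}\ge c\,\Psi_{n,s}.$$
If $2\theta\le s$, take instead $H_j=\emptyset$ for $j<J$. The first inequality then gives $\mathcal R_{n,s}\ge ca_J\ge cn^{-\theta}$.

*Step 2: the noise.* Put $Z(h)=n^{-1}\sum_iY_i'h(X_i)-EY'h(X)$. Let $z_B$ be the supremum of $Z(h)$ over the functions $h$ that vanish off $B$, are polynomial on each child of $B$, and have $\|h\|_B\le1$. Then $\|S_B-ES_B\|\le z_B$. Expanding $h$ in a rescaled fixed basis gives
$$Ez_B^2\le C\mu(B)/n\le C|B|/n.\tag{3.8}$$
This is the only property of the sampling scheme used in Steps 3 to 5.

In Steps 3 and 4 let $h^*=h_{\mathcal U}$, $\Delta=\hat h-h^*$ and $\pi_Q=\|\Pi_Q\Delta\|_Q$. By (3.4), $h^*$ is feasible, so $\mathcal E(\hat h)\le\mathcal E(h^*)+Z(\Delta)$. By the constraints and (3.3),
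$$\pi_Q\le C,\qquad\|D_B\Delta\|_B\le2L_1\ell_B^\beta,\qquad\|\Delta-\Pi_Q\Delta\|_Q\le C\ell_Q^\beta.\tag{3.9}$$
In view of (2.1), it suffices to prove that $Z(\Delta)\le\frac18\|\Delta\|_\nu^2+W$, with $EW+E\mathcal E(h^*)\le C\Psi_{n,1}$.

*Step 3: prediction when $2\beta\ne d$.* Lemma 2.1 gives $\mathcal E(h^*)\le C2^{-2J\beta}\le Cn^{-\theta}\le C\Psi_{n,1}$. If $2\beta<d$, take $W=C\sum_{j\le J}\sum_{B\in\mathcal D_j}z_B\ell_B^\beta$. It bounds $Z(\Delta)$ by (3.3) and (3.9), and
$$EW\le Cn^{-1/2}2^{J(d/2-\beta)}\le Cn^{-\theta}.$$

Let $2\beta>d$, and apply Lemma 3.2 with $\omega=1$. For $Q\in\mathcal T_j$, $j\ge1$, (3.2) and (3.9) give
$$\pi_Q\le C|Q|^{-1}\int_{G_Q}\|\Delta\|\,dx+C\eta(\pi_Q+\ell_Q^\beta).$$
Take $\eta$ to be a small constant. By A1 and the Cauchy–Schwarz inequality,
$$\pi_Q\le C(t_j|Q|)^{-1/2}\|\Delta1_Q\|_\nu+C\ell_Q^\beta.$$
This also holds for $j=0$, by (3.9). Hence (3.3) yields
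$$Z(\Delta1_Q)\le z_Q\pi_Q+C\sum_{B\subseteq Q}z_B\ell_B^\beta\le\tfrac18\|\Delta1_Q\|_\nu^2+\frac{Cz_Q^2}{t_j|Q|}+C\sum_{B\subseteq Q}z_B\ell_B^\beta .$$
By (3.8), the mean of the last two terms is at most
$$\frac C{nt_j}+\frac C{\sqrt n}\sum_{i\ge j}2^{(i-j)d}2^{-i(\beta+d/2)}\le\frac C{nt_j}.$$
Summing over $\mathcal T$ gives $EW\le Cn^{-1}\sum_j\#\mathcal T_j/t_j\le C\Psi_{n,1}$, by Lemmas 3.1 and 3.2.

*Step 4: prediction when $2\beta=d$.* Put $\tau=n^{-1/2}=\Psi_{n,1}$. Now $\ell_B^\beta=|B|^{1/2}$ and $Ez_B^2\le C\tau^2|B|$. Also $\sum_B|B|^{3/2}\le C$, the sum being over all dyadic cubes. Cells of $\mathcal U$ of level $J$ have volume at most $\tau$. Every other cell $Q$ has $\nu(Q)\le2(\tau+z_Q)$, by (3.5). Thus
$$\mathcal E(h^*)\le C\sum_{Q\in\mathcal U}\nu(Q)|Q|\le C\tau+C\sum_Bz_B|B|,$$
which has mean at most $C\tau$.

Call $B$ heavy if $\nu(B)\ge\tau/2$, and light otherwise. Call it rich if all its descendants of generation $q+2$ are heavy. There are finitely many heavy cubes, and their ancestors are heavy. We split the sum
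$$Z(\Delta)=Z(\Pi_I\Delta)+\sum_BZ(D_B\Delta)$$
according to these types.

The first term and the light cubes of level less than $q$ contribute at most $C\tau$ in mean. For another light cube, $D_B\Delta\neq0$ requires that $B$ was split, and hence that $z_B>\tau/2$. Such cubes contribute at most $C\sum_Bz_B^2|B|^{1/2}/\tau$, which has mean at most $C\tau$.

Let $\mathcal N$ be the family of heavy cubes that are not rich. Each contains a maximal light cube at most $q+2$ generations below it. Maximal light cubes are disjoint, so $\sum_{B\in\mathcal N}|B|\le C$. The contribution of $\mathcal N$ is at most $C\sum_{B\in\mathcal N}z_B|B|^{1/2}$, again of mean at most $C\tau$.

The sum over rich cubes telescopes:
$$\sum_{B\text{ rich}}D_B\Delta=\sum_{Q\in\mathcal B}\pm\Pi_Q\Delta .$$
Here $\mathcal B$ consists of the cubes $Q$ such that exactly one of $Q$ and its parent is rich, together with $I$ if $I$ is rich. If $Q\in\mathcal B$ and $Q\ne I$, then $Q$ or its parent is in $\mathcal N$. So $\sum_{Q\in\mathcal B}|Q|\le C$. By the choice of $q$ and (3.9), each $Q\in\mathcal B$ has a descendant $Q^*$ of generation $q$ with
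$$\pi_Q\le2\inf_{Q^*}\|\Delta\|+C|Q|^{1/2}.$$
The cubes $Q^*$ are distinct, and all their children are heavy.

The union of any $b$ of the $Q^*$ contains at least $b$ disjoint heavy cubes. To see this, go through them in order of decreasing size. At each step, add the children of the current cube and discard the earlier cube that contains it, if there is one. The family remains disjoint and gains at least one member. It follows that
$$\#\{Q\in\mathcal B:\inf_{Q^*}\|\Delta\|^2>y\}\le2\nu(\|\Delta\|^2>y)/\tau .$$
Integrating in $y$ gives $\sum_{\mathcal B}\inf_{Q^*}\|\Delta\|^2\le2\|\Delta\|_\nu^2/\tau$. Therefore
$$\sum_{Q\in\mathcal B}z_Q\pi_Q\le\tfrac18\|\Delta\|_\nu^2+C\sum_{Q\in\mathcal B}\big(z_Q^2/\tau+z_Q|Q|^{1/2}\big).$$
Since $\mathcal B$ is nonrandom, the last sum has mean at most $C\tau$.

*Step 5: integrated squared error.* For $Q\in\mathcal D_j$, $1\le j\le J$, put $\zeta_Q=\max_{B\in\mathcal C(Q)}z_B/\tau_j$. By (3.8), $E\zeta_Q^2\le C\ell_Q^{2\beta}$. We claim that if $\tilde g(x)$ is computed from $Q$, then
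$$\|\tilde g(x)-g(x)\|\le C\delta,\qquad\text{where }\delta=\zeta_Q+\ell_Q^\beta.\tag{3.10}$$

We may assume that $\zeta_Q\le1/8$. For $B\in\mathcal C(Q)$ we have $z_B\le\zeta_Q\|S_B\|$, so (3.5) gives $\frac78\|S_B\|\le\nu(B)\le\frac94\|S_B\|$. Admissible polynomials are uniformly bounded. Hence $n^{-1}\sum_{X_i\in B}Y_i\wedge P(X_i)$ differs from $\int_Bg\wedge P\,d\nu$ by at most $Cz_B$, for all of them.

The Taylor polynomial $P_0$ of $g$ at $x$ is admissible and $\|P_0-g\|_Q\le C\ell_Q^\beta$. Thus $\Gamma(\tilde P)\le\Gamma(P_0)\le C\delta$, and consequently
$$\Big\|\frac1{\nu(B)}\int_BP_0\wedge\tilde P\,d\nu\Big\|\le C\delta\quad\text{for all }B\in\mathcal C(Q).$$
Take a $B$ whose closure contains a maximum point of $\|P_0\wedge\tilde P\|$ on the closure of $Q$. The choice of $q$ gives $\|P_0\wedge\tilde P\|_Q\le C\delta$. Evaluating at $x$, we find that $\tilde g(x)$ is within $C\delta$ of $g(x)$ or of $-g(x)$. For the $B$ containing $x$,
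$$g(x)'S_B\ge\nu(B)/2-z_B\ge\|S_B\|/4,$$
so the sign rule forces $\|\tilde g(x)+g(x)\|\ge1/4$. The second alternative is thus possible only if $C\delta\ge1/4$, and (3.10) follows.

Apply Lemma 3.2 with $\omega=1$ and $\eta=2^{-qd-1}$. Let $x\in Q\in\mathcal T_j$, $j\ge1$. At least half of each $B\in\mathcal C(Q)$ lies in $G_Q$, so $\|ES_B\|\ge t_{j-1}|B|/(4M)=2\tau_j$. Hence $Q$ is accepted whenever $\zeta_Q\le1$. If $Q_i$ is the cube of $\mathcal D_i$ containing $x$, (3.10) gives
$$E\|\tilde g(x)-g(x)\|^2\le4P(\zeta_Q>1)+C\sum_{i=j}^J\big(E\zeta_{Q_i}^2+2^{-2i\beta}\big)\le C2^{-2j\beta}.$$
The final bound is trivial for $j=0$. Integrating it gives $E\mathcal L_0(\tilde g)\le Cn^{-1}\sum_j\#\mathcal T_j/t_j^2\le C\Psi_{n,0}$. ∎

**Adaptation.**

In ordinary regression, unknown smoothness does not change the rate in integrated squared error, although it costs a logarithm at a point (Lepski (1990)). For directional prediction both behaviours occur. In this subsection constants may also depend on $\bar\beta$ and $\lambda$.

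THEOREM 3.2. Assume A1 to A3 with $F=F_\alpha$.

(i) There is $\lambda^*=\lambda^*(d,p,\bar\beta,M)$ such that, for each fixed $\lambda\ge\lambda^*$ and all $0<\beta\le\bar\beta$, $L>0$ and $\alpha\geq0$ with $\alpha\ne2\theta-1$,
$$\sup_{\mathcal P(\beta,F_\alpha)}E\mathcal L_1(\check g)\le C\begin{cases}n^{-\theta}&\text{if }\alpha>2\theta-1,\\(\log n/n)^{1-\chi}&\text{if }0<\alpha<2\theta-1,\\ n^{-1/2}&\text{if }0=\alpha<2\theta-1.\end{cases}$$

(ii) Let $0<\alpha<2\theta-1$ and $\beta'>\beta$. Suppose that an estimate has maximal $\mathcal L_1$ risk $O(n^{-1+\chi-b})$ over $\mathcal P(\beta',F_\alpha)$, where $b>0$ and $\chi$ is computed from $\beta$. Then, for large $n$, its maximal $\mathcal L_1$ risk over $\mathcal P(\beta,F_\alpha)$ is at least $c_b(\log n/n)^{1-\chi}$, with $c_b>0$.

REMARK 3.2. By Corollary 3.1, the hypothesis of (ii) holds for any estimate that is minimax over $\mathcal P(\beta',F_\alpha)$ up to a power of $\log n$. So the logarithm in (i) is the exact price of adaptation, and the other two rates in (i) are minimax. We do not determine the price on the line $\alpha=2\theta-1$, nor for the loss $\mathcal L_0$.

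The functional $\Lambda$ is a Lorentz norm. Indeed $\Lambda(v)=\int_0^1v^*\varphi'$, where $v^*$ is the decreasing rearrangement of $v$, and $\varphi'$ is positive, decreasing and at most $\sqrt{\log(e/u)}$. Let $\operatorname{av}_j$ denote averaging over the cubes of $\mathcal D_j$. We use three facts.

N1. $\Lambda$ is monotone and sublinear, and $\Lambda(\operatorname{av}_jv)\le\Lambda(v)$. This holds because $\Lambda$ is a mixture of the functionals $\int_0^uv^*=\sup\{\int vw:0\le w\le1,\ \int w=u\}$.

N2. If $v$ vanishes off a set of measure at most $u\le 1$, then $\Lambda(v)^2\le2u\log(e/u)\int v^2dx$, by the Cauchy–Schwarz inequality.

N3. If $0\le v\le b$, $w\ge0$, and $v=b$ wherever $w>0$, then $\Lambda(v+w)=\Lambda(v)+\Lambda(w)$. To check this, split the defining integral at $y=b$.

LEMMA 3.3. Assume A1, and let $\lambda\ge\lambda^*$ and $\beta\le\bar\beta$. For $j\le J^*$ there are variables $\xi_j\ge0$ with $E\xi_j\le C/(nt_j)$ such that, simultaneously for all numbers $a_B\ge0$,
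$$\sum_{B\in\mathcal D_j}z_Ba_B\le\frac{\lambda_j}2\Lambda\Big(\sum_Ba_B1_B\Big)+\xi_j\max_Ba_B .$$

Proof. Let $N=2^{jd}$, and let $\Xi$ be the maximum of
$$\sum_{B\in\mathcal A}z_B\Big/\big(\sqrt{N/n}\,\varphi(\#\mathcal A/N)\big)$$
over nonempty $\mathcal A\subset\mathcal D_j$. The unit ball defining $z_B$ has a $1/2$-net of bounded size $K$. So the largest sum of $a$ of the $z_B$ is at most $2\max Z(h)$. This maximum is over at most $(KeN/a)^a$ functions $h$ with $\|h\|\le1$, each supported on a set of probability at most $Ma/N$.

Put $l=\log(eN/a)$, and note that $Nl\le2n$. For $y\ge1$, Bernstein's inequality gives
$$P\big(Z(h)>\tfrac12ya\sqrt{l/(Nn)}\big)\le e^{-cyal}.$$
Since $al\ge\log(eN)$, a union bound over $h$ and $a$ gives $P(\Xi>y)\le(eN)^{-cy}$ for $y\ge y_0$. Here $c$ and $y_0$ depend only on $d,p,\bar\beta,M$.

Take $\xi_j=\sqrt{N/n}\,(\Xi-\lambda/2)_+$. For large $\lambda^*$ we get $E\xi_j\le Cn^{-1/2}2^{-j(\bar\beta+d/2)}\le C/(nt_j)$. Finally,
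$$\sum_Bz_Ba_B=\int_0^\infty\sum_{a_B>y}z_B\,dy\le\Xi\sqrt{N/n}\,\Lambda\Big(\sum_Ba_B1_B\Big),$$
and $\Lambda(v)\le\sup v$. ∎

PROOF OF THEOREM 3.2. (i) We may assume that $n$ is large, so that $J\le J^*$. Let $h^*=h_{\mathcal D_J}$, $\Delta=\check h-h^*$ and $\pi_Q=\|\Pi_Q\Delta\|_Q$. Then $\mathcal E(h^*)\le Cn^{-\theta}$ and
$$\mathcal E(\check h)\le\mathcal E(h^*)+Z(\Delta)+\operatorname{pen}(h^*)-\operatorname{pen}(\check h).\tag{3.11}$$
Also $\delta_jh^*\le b_j$, where $b_j=L_12^{-j\beta}$ for $j<J$ and $b_j=0$ otherwise.

Take $\mathcal T$ from Lemma 3.2, with $\eta$ and $\omega$ to be chosen. Let $j_1$ be its smallest level, and put $w_j=|\Omega_j|$ and $v_j=\sum_{Q\in\mathcal T_j}\pi_Q1_Q$. Define
$$T_1=\sum_j\lambda_j\Lambda(v_j),\qquad T_2=\sum_j\lambda_j\Lambda(1_{\Omega_j}\delta_j\Delta),\qquad T_3=\sum_j\lambda_jb_j\varphi(w_j).$$
By (3.2), the numbers $\pi_Q$ and $\|D_B\Delta\|_B$ are bounded. Applying (3.3) on each $Q\in\mathcal T$, and then Lemma 3.3, we obtain
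$$Z(\Delta)\le\tfrac12(T_1+T_2)+\xi,\qquad \xi=C\sum_{j=j_1}^{J^*}\xi_j,\qquad E\xi\le\frac C{nt_{j_1}}.\tag{3.12}$$

We next compare the penalties. Writing $\Omega=\Omega_j$, the triangle inequality gives
$$(1_{\Omega^c}\delta_jh^*+b_j1_\Omega)+1_\Omega\delta_j\Delta\le\delta_j\check h+1_{\Omega^c}\delta_j\Delta+2b_j1_\Omega .$$
Apply $\Lambda$, using N3 on the left and N1 on both sides. This yields
$$\Lambda(\delta_jh^*)-\Lambda(\delta_j\check h)\le\Lambda(1_{\Omega^c}\delta_j\Delta)+2b_j\varphi(w_j)-\Lambda(1_\Omega\delta_j\Delta).$$
If $B\in\mathcal D_j$ lies outside $\Omega$, each child of $B$ is a union of cubes of $\mathcal T$. Therefore $D_B\Delta=D_B\sum_{Q\in\mathcal T}\Pi_Q\Delta$, and (3.2) gives $1_{\Omega^c}\delta_j\Delta\le C\sum_{i>j}\operatorname{av}_jv_i$. Since $\sum_{j<i}\lambda_j\le C\lambda_i$, N1 now shows that
$$\operatorname{pen}(h^*)-\operatorname{pen}(\check h)\le CT_1+2T_3-T_2 .$$
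Together with (3.11) and (3.12), this gives
$$\mathcal E(\check h)\le\mathcal E(h^*)+C_2T_1-\tfrac12T_2+2T_3+\xi,\tag{3.13}$$
where $C_2$ does not depend on $\eta$.

It remains to bound $T_1$. If $j_1=0$, then $\mathcal T=\{I\}$ and $T_1\le Cn^{-1/2}=C/(nt_{j_1})$. Suppose that $j_1\ge1$, and let $G_i=\bigcup_{Q\in\mathcal T_i}G_Q$. On $Q\in\mathcal T_i$ we have $\|\Delta\|\le\pi_Q+\sum_{j\ge i}\delta_j\Delta$, and the maximum of $\delta_j\Delta$ on $Q$ is at most $2^{(j-i)d}$ times its average. Use these bounds for the part of the integral in (3.2) that is taken over $Q\setminus G_Q$. For small $\eta$ the term $C\eta\pi_Q$ is absorbed on the left, and we obtain
$$v_i\le C\operatorname{av}_i(\|\Delta\|1_{G_i})+C\sum_{j\ge i}\min(1,\eta2^{(j-i)d})\operatorname{av}_i(1_{\Omega_j}\delta_j\Delta).$$
Now $\sum_{i\le j}\lambda_i\min(1,\eta2^{(j-i)d})\le C\sqrt\eta\,\lambda_j$. Put $l_i=\log(e/w_i)$ for $i\ge j_1$. By N1, N2 and the lower bound for $\rho$ on $G_i$,
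$$T_1\le C\sum_{i=j_1}^J\lambda_i\Big(\frac{w_il_i}{\omega t_i}\Big)^{1/2}\|\Delta1_{G_i}\|_\nu+C\sqrt\eta\,T_2 .$$
Fix $\eta$ so small that $C_2C\sqrt\eta\le1/2$. The $G_i$ are disjoint, so
$$C_2T_1-\tfrac12T_2\le\tfrac18\|\Delta\|_\nu^2+C\sum_{i=j_1}^J\frac{2^{id}w_il_i}{n\omega t_i}.$$
Also $\lambda_jb_j\le C2^{jd}/(nt_j)$. In both cases, (3.13) and (2.1) give
$$E\mathcal L_1(\check g)\le C\sum_{j=j_1}^J\frac{2^{jd}w_j}{nt_j}\Big(\sqrt{l_j}+\frac{l_j}\omega\Big).\tag{3.14}$$
Here the term $j=J$ absorbs $\mathcal E(h^*)$, and the term $j=j_1$ absorbs $1/(nt_{j_1})$.

Recall that $2^{jd}/(nt_j)=n^{-\theta}t_j^{1-2\theta}$. If $\alpha>2\theta-1$, take $\omega=1$. Lemma 3.2(ii) gives $w_jl_j\le Ct_j^\alpha(1+|\log t_j|)$, so (3.14) is at most $Cn^{-\theta}$. If $0=\alpha<2\theta-1$, take $\omega=1$ and use $w_jl_j\le1$. The bound is then $Cn^{-\theta}t_0^{1-2\theta}=Cn^{-1/2}$.

If $0<\alpha<2\theta-1$, take $\omega=\sqrt{\log n}$ and $n'=n/\log n$. Since $l_j\le2\log n$, (3.14) is at most
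$$\frac C{n'}\sum_j\frac{\lfloor K2^{jd}F(\omega t_j)\rfloor}{\omega t_j}.$$
The numbers $\omega t_j$ are the $t_j$ for sample size $n'$. By Lemma 3.1 this expression is at most $C\Psi_{n',1}\le C(\log n/n)^{1-\chi}$.

(ii) We follow the two-point argument of Lepski (1990), in the model of Step 1. Let $t=(\log n/n)^\chi$, and take a cube of side $\ell=t^{\alpha/d}$, so that $nt^2\ell^{2\beta+d}=\log n$. Put $\rho=t$ on this cube and $\rho=1/2$ elsewhere. A3 holds for large $n$. Let $g_0=e_1$, and let $g_1$ be (3.7) with a single term, on this cube. The first model is in $\mathcal P(\beta',F_\alpha)$ and the second is in $\mathcal P(\beta,F_\alpha)$. The corresponding laws $P_0,P_1$ of the sample satisfy
$$KL(P_1,P_0)\le Cc_1^2\log n,\qquad D^2=\|g_1-g_0\|_\nu^2\asymp c_1^2(\log n/n)^{1-\chi}.$$

Let $V$ be the event that the estimate is within $D/2$ of $g_1$ in $L^2(\nu)$. By the hypothesis and Markov's inequality, $P_0(V)\le n^{-b}$ for large $n$. Since
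$$P_1(V)\log(1/P_0(V))\le KL(P_1,P_0)+\log2,$$
we get $P_1(V)\le1/2$ when $c_1$ is small in terms of $b$. The risk under $P_1$ is then at least $D^2/8$. ∎

**4. Some extensions**

**The dependent case.** The mixing conditions under which Boente and Fraiman obtain asymptotic normality are enough for Theorem 3.1. The losses are still computed under the marginal law.

THEOREM 4.1. Let $\{(X_i,Y_i)\}$ be stationary, with marginal law satisfying A1 to A3 and strong mixing coefficients $a(j)$. Suppose that $N\sum_{j>N}a(j)\le M'$ for all $N\ge1$, and that each pair $(X_1,X_{1+j})$, $j\ge1$, has a density bounded by $M'$, where $M'\ge1$. The minimax risks over these processes are of order $\Psi_{n,s}$, with constants depending also on $M'$. They are attained by $\hat g$ for $s=1$ and by $\tilde g$ for $s=0$.

Proof. The class contains the independent samples of Step 1, so we only have to check that $Ez_B^2\le C|B|/n$. Let $\|h\|\le1_B$. The covariance of $Y_1'h(X_1)$ and $Y_{1+j}'h(X_{1+j})$ is bounded in absolute value by $C|B|^2$. It is also bounded by $4a(j)$, by the inequality of Ibragimov (1962) for variables bounded by one. Use the first bound for $j\le1/|B|$ and the second for larger $j$. This gives $EZ(h)^2\le C|B|/n$, as required. ∎

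**Arbitrary designs.** Without A1, a region of low concentration may have small probability and still be far from all informative observations. This changes the rate, but not the estimate.

THEOREM 4.2. Let $\mu$ range over all probability measures on $I$, and let the observations be i.i.d. and satisfy A2 and A3 with $F=F_\alpha$. If $2\beta\ne d$ and $\alpha\ne(2\beta-d)/d$, the minimax $\mathcal L_1$ risk is of order
$$n^{-2\beta/(2\beta+d)}+n^{-(1+\alpha)/(2+\alpha)},$$
and it is attained by $\hat g$.

Proof. Put $\epsilon=n^{-1/(2+\alpha)}$, so that the second term is $1/(n\epsilon)$. Step 1 gives the lower bound $cn^{-\theta}$. For the other term, with $n$ large, place mass $\epsilon^\alpha$ at the centre of $I$ with $\rho=\epsilon$, and the remaining mass at the origin with $\rho=1/2$. Compare $g=e_1$ with (3.7) for the single cube $I$. The divergence is at most $Cc_1^2$ and the squared distance is of order $\epsilon^{1+\alpha}=1/(n\epsilon)$. The two-point bound gives the claim.

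For the upper bound when $2\beta<d$, Step 3 still applies. Indeed, the first inequality in (3.8) gives $\sum_{B\in\mathcal D_j}Ez_B\le C\sqrt{2^{jd}/n}$ for any $\mu$.

Let $2\beta>d$. Divide $I$ into $\{\rho\le\epsilon\}$ and the sets $\{t<\rho\le2t\}$, where $t=2^i\epsilon<1$ and $i\ge0$. Let $H$ be one of these sets, with $t=\epsilon$ for the first. Then $\mu(H)\le Ct^\alpha$. Restricting the functions that define $z_B$ to $H$ replaces $\mu(B)$ by $\mu(B\cap H)$ in (3.8). Put $\Delta_j=\sum_{Q\in\mathcal D_j}\Pi_Q\Delta$. By (3.3) and (3.9),
$$E|Z(1_H(\Delta-\Delta_j))|\le C\sqrt{t^\alpha/n}\;2^{-j(\beta-d/2)}.$$
For $H=\{\rho\le\epsilon\}$, take $j=0$. Since $\Delta_0$ is a bounded polynomial, $E|Z(1_H\Delta)|\le C\sqrt{\epsilon^\alpha/n}=C/(n\epsilon)$.

For the other sets, expand $1_H\Delta_j$ in a fixed $L^2(\mu)$-orthonormal basis of the piecewise polynomials on $\mathcal D_j$ restricted to $H$. With (3.9), this gives
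$$Z(1_H\Delta_j)\le\zeta\big(t^{-1/2}\|1_H\Delta\|_\nu+Ct^{\alpha/2}2^{-j\beta}\big),\qquad E\zeta^2\le C2^{jd}/n .$$
Choose $j\ge0$ with $2^{jd}\asymp(nt^{2+\alpha})^{1-\theta}$. Then $Z(1_H\Delta)\le\frac18\|1_H\Delta\|_\nu^2+W_H$, where
$$EW_H\le C2^{jd}/(nt)\le Cn^{-\theta}t^{(2+\alpha)(1-\theta)-1}.$$
The exponent of $t$ is nonzero by hypothesis. The sum over $t$ is therefore dominated by its end terms, of orders $n^{-\theta}$ and $1/(n\epsilon)$. Since $\mathcal E(h^*)\le Cn^{-\theta}$, the result follows from (2.1). ∎

**References**

ALPERT, B.K. (1993). *A class of bases in $L^2$ for the sparse representation of integral operators.* SIAM J. Math. Anal. **24,** 246-262.

AUDIBERT, J.-Y. and TSYBAKOV, A.B. (2007). *Fast learning rates for plug-in classifiers.* Ann. Statist. **35,** 608-633.

BEINERT, R. and BRESCH, J. (2024). *Denoising sphere-valued data by relaxed total variation regularization.* arXiv:2404.13181.

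BELLEC, P.C., LECUÉ, G. and TSYBAKOV, A.B. (2018). *Slope meets Lasso: improved oracle bounds and optimality.* Ann. Statist. **46,** 3603-3642.

BJÖRCK, Å. and BOWIE, C. (1971). *An iterative algorithm for computing the best estimate of an orthogonal matrix.* SIAM J. Numer. Anal. **8,** 358-364.

BOENTE, G. and FRAIMAN, R. (n.d.). *Nonparametric regression for directional data.* Manuscript.

BOGDAN, M., VAN DEN BERG, E., SABATTI, C., SU, W. and CANDÈS, E.J. (2015). *SLOPE: adaptive variable selection via convex optimization.* Ann. Appl. Statist. **9,** 1103-1140.

CONDAT, L. (2022). *Tikhonov regularization of sphere-valued signals.* arXiv:2207.12330.

DI MARZIO, M., PANZERA, A. and TAYLOR, C.C. (2014). *Nonparametric regression for spherical data.* J. Amer. Statist. Assoc. **109,** 748-763.

DORN, J. (2025). *How much weak overlap can doubly robust t-statistics handle?* arXiv:2504.13273, revised 2026.

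GAÏFFAS, S. (2005). *Convergence rates for pointwise curve estimation with a degenerate design.* Math. Methods Statist. **14,** 1-27.

IBRAGIMOV, I.A. (1962). *Some limit theorems for stationary processes.* Theory Probab. Appl. **7,** 349-382.

LEPSKI, O.V. (1990). *On a problem of adaptive estimation in Gaussian white noise.* Theory Probab. Appl. **35,** 454-466.

MAMMEN, E. and TSYBAKOV, A.B. (1999). *Smooth discrimination analysis.* Ann. Statist. **27,** 1808-1829.

MASSART, P. and NÉDÉLEC, É. (2006). *Risk bounds for statistical learning.* Ann. Statist. **34,** 2326-2366.

MEILÁN-VILA, A., FRANCISCO-FERNÁNDEZ, M., CRUJEIRAS, R.M. and PANZERA, A. (2021). *Nonparametric multiple regression estimation for circular response.* TEST **30,** 650-672.

NGUYEN, T.D., PHAM NGOC, T.M. and RIVOIRARD, V. (2023). *Adaptive warped kernel estimation for nonparametric regression with circular responses.* Electron. J. Statist. **17,** 4011-4048.

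PETERSEN, A. and MÜLLER, H.-G. (2019). *Fréchet regression for random objects with Euclidean predictors.* Ann. Statist. **47,** 691-719.

SCHÖTZ, C. (2022). *Nonparametric regression in nonstandard spaces.* Electron. J. Statist. **16,** 4679-4741.

SCHÖTZ, C. (2026). *Weighted power Fréchet means in metric spaces with curvature bounded above.* arXiv:2610.00501.

STONE, C.J. (1982). *Optimal global rates of convergence for nonparametric regression.* Ann. Statist. **10,** 1040-1053.

TSYBAKOV, A.B. (2009). *Introduction to Nonparametric Estimation.* New York: Springer.
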